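# Feedback Width and the Cost of Optimal-Size Interventions in a Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a population is governed by several directed acyclic graphs (DAGs), edges from different DAGs can close cycles. Varıcı et al. showed that interventions on $d+1$ nodes are necessary and sufficient to identify the $d$ parents of a node in such a mixture. Their efficient algorithm, however, also intervenes on a set that breaks every cycle among the node's ancestors, and this set can contain almost all $n$ nodes. This paper determines which feedback structures force such a price. We introduce the *feedback width* $w$, which never exceeds their cyclic complexity number and can equal $1$ when that number is $n-2$. First, we show that the optimal number of interventions of size $d+1+s$ is $n^{\max\{w,\,2(w-s)\}\pm O(1)}$. A deterministic algorithm attains it without knowing $d$, $w$, or the number of DAGs. Second, for every given graph upstream of a node, we show that $w$ governs the intervention size at which polynomially many interventions become sufficient. Third, we prove a dichotomy for all classes of feedback structures closed under butterfly minors. If the class has bounded directed treewidth, polynomially many interventions of optimal size suffice. Otherwise, $\Omega(n^d)$ interventions of any fixed size are needed, even if each interventional distribution is observed exactly.

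## 1 Introduction

Disease subtypes, cell states and regimes of a dynamical system may order the same variables differently. A mixture of DAGs models this by drawing each sample from one of several causal models without revealing which. The basic goal is to learn the *true edges*, those present in at least one component. Observational independence tests cannot do this, so interventions are needed.

Varıcı, Katz, Wei, Sattigeri and Tajer [1] initiated the study of this problem. They proved that the worst-case optimal intervention size for a node $i$ with $d_i$ parents is $d_i+1$. Their algorithm CADIM uses $O(n^2)$ interventions of size up to $d_i+1+\tau_i$. The *cyclic complexity number* $\tau_i$ is the size of a minimal set that breaks all cycles of the ancestor relation among the ancestors of $i$. They left lower bounds on the number of interventions open.

The gap $\tau_i$ can be very large. In a mixture of the chain $1\to2\to\dots\to n$ and its reverse, every node has at most two parents, yet $\tau_i=n-2$. This raises the question of which kinds of feedback obstruct efficient discovery with small interventions. We show that the obstruction is a set of nodes, each of which keeps influencing most of the set under every small intervention. Feedback width measures this obstruction. Our contributions are as follows.

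- **Size versus number:** With $s$ nodes allowed beyond the optimal size, the exponent of the number of interventions is $\max\{w,2(w-s)\}$, up to an additive constant.
- **Algorithm:** A deterministic algorithm attains this exponent using only marginal independence tests. With $s=0$, it removes the optimality gap of [1] at polynomial cost whenever $w$ is bounded.
- **Every graph:** For each fixed upstream graph, interventions of size below $w/2$ must be exponentially numerous in $d$. At size $d+1+w\log_2(2w)$, polynomially many suffice.
- **Dichotomy:** Among minor-closed classes of feedback structures, the tractable ones are exactly those of bounded directed treewidth. For methods based on independence tests, this is already true for two components.

**Causal discovery of a mixture of DAGs.** Observational independence models for mixtures are developed in [2, 3]. Rank tests can recover the equivalence class of a sparse DAG shared by all components [4], and mixtures of interventions on a linear Gaussian model can be disentangled [5]. The closest work to ours is [1]. We adopt its model and its idea of testing a node while intervening on the parents already found.

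**Intervention design.** Size-constrained designs for a single DAG are studied in [6], and an intervention-only method governed by vertex connectivity is given in [7]. For cyclic models, the designs of [8, 9] are built on strongly connected components, and the experiment size in [8] is at least the size of the largest component minus one. Lower bounds polynomial in $n$ for bounded-size experiments on Boolean networks, where faithfulness is not assumed, appear in [10].

**Sources of the techniques.** Feedback width combines the balanced separators behind directed treewidth [11, 12] with the hide-outs of graph searching [13]. Separators were used to orient a single DAG in [14, 15]. Our reweighting follows Littlestone [16] and Clarkson [17]. Parity constructions with hidden bits are standard in causal inference [18]. Deriving a dichotomy from a grid theorem follows work on constraint satisfaction [19] and on inference in graphical models [20]. We use the directed grid theorem of [21].

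## 2 Preliminaries and definitions

### 2.1 Mixture and intervention model

Let $\mathcal G_1,\dots,\mathcal G_K$ be DAGs on $V=[n]$ with positive mixing weights $r(\ell)$. Different components may share a graph. A hard intervention on $I\subseteq V$ produces

$$p_I(x)=\sum_{\ell=1}^K r(\ell)\prod_{v\in I}q_v(x_v)\prod_{v\notin I}p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)}).$$

The *true-edge graph* $\mathcal G$ is the union of the components. We write $\mathrm{pa}(i)$ and $\mathrm{an}(i)$ for the unions of the parent sets and ancestor sets of $i$ over the components, and set $d_i=|\mathrm{pa}(i)|$.

Let $\Delta$ be the set of nodes whose mechanism differs between components. The *$I$-mixture DAG* consists of disjoint copies of the components, with the edges into $I$ removed, and a node $y$ pointing to all copies of the nodes in $\Delta\setminus I$. The distribution $p_I$ is Markov to this graph when each node is represented by all its copies [1, 2]. As in [1], we assume the converse throughout.

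**Assumption 1 ($I$-mixture faithfulness).** For every $I$, each conditional independence (CI) in $p_I$ corresponds to a $d$-separation in the $I$-mixture DAG.

**Definition 1 (Response).** A *causal path* is a directed path contained in one component. A path is *open* under $I$ if no node after its first belongs to $I$. For $v\notin I$, the *response* $R_v(I)$ is the set of $j\in I$ that have an open causal path to $v$.

For a digraph $H$, we define $R_v^H(I)$ in the same way using all directed paths of $H$.

**Lemma 1.** For $j\in I$ and $v\notin I$, the variables $X_j$ and $X_v$ are dependent in $p_I$ if and only if $j\in R_v(I)$.

### 2.2 Feedback width

**Definition 2 (Confinement).** Let $\emptyset\ne Q\subseteq U$. A set $Z\subseteq V\setminus Q$ *confines $Q$ within $U$* if every causal path from $Q$ to $U\setminus Q$ contains a node of $Z$, possibly its last node.

**Definition 3 (Feedback width).** The feedback width $w_i$ is the least $w\ge0$ with the following property. For every nonempty $U\subseteq\mathrm{an}(i)$ and all positive weights $\mu$ on $U$, some set of at most $w$ nodes confines within $U$ a set $Q$ with

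$$|Q|=1\qquad\text{or}\qquad \mu(Q)\le\tfrac12\mu(U).\tag{1}$$

For a digraph $H$, the width $w(H)$ is defined in the same way, using all nonempty node sets $U$ and all directed paths of $H$.

The definition asks only that a small part of $U$ can be stopped from influencing the rest. Any number of cycles may survive.

**Lemma 2 (Bounds on the width).**

1. $w_i\le\tau_i$ and $w_i\le w(\mathcal G)$.
2. $w(H)$ is at most the maximum out-degree of $H$, and at most the largest width of a strong component of $H$.
3. $w(H)\le\mathrm{dtw}(H)+1$, where $\mathrm{dtw}$ denotes directed treewidth.
4. If each component has a causal order that moves every node at most $\rho$ places from a common reference order, then $w_i\le2\rho$.

### 2.3 Causal discovery objectives

An algorithm chooses interventions adaptively and must output $\mathrm{pa}(i)$. Repeating this for all $i$ gives the true edges. The algorithm has *gap* $s$ if its interventions have size at most $d_i+1+s$.

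A *CI algorithm* sees the conditional independences of each $p_I$ it requests. An *unrestricted algorithm* sees $p_I$ exactly. Our upper bounds use deterministic CI algorithms. Our lower bounds concern the worst-case number of interventions of randomized algorithms that succeed with probability at least $2/3$.

## 3 Feedback and the limits of interventional discovery

Our first result gives the price of reducing the gap. Define

$$e(w,s)=\max\{w,\;2(w-s)\}.$$

**Theorem 1 (Size versus number).** Let $s\ge0$.

1. **Sufficiency:** A deterministic CI algorithm with gap $s$ finds $\mathrm{pa}(i)$ in every mixture using
$$O\big((n+d_i^4\log n)\,n^{e(w_i,s)+1}\big)$$
interventions. It needs no knowledge of $d_i$, $w_i$ or $K$.
2. **Necessity:** Fix $w\ge1$ and $s$, and consider mixtures with $w_i\le w$ and $d_i\le2w$. Every unrestricted algorithm with gap $s$ needs $\Omega(n^{e(w,s)-2})$ interventions. Moreover, for $2w\le k<n$, an unrestricted algorithm with interventions of size at most $k$ needs at least
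$$\frac{2}{3n}\Big(\frac nk\Big)^{w}-1\tag{2}$$
interventions. Bound (2) also holds for CI algorithms when $K=2$.

Up to additive constants, the exponent is $2w$ at the optimal size and falls linearly to $w$ at gap $w/2$. By (2), a larger gap gives no further improvement as long as the size is $n^{o(1)}$.

Theorem 1 considers the worst mixture of each width. The next result shows that large width is an obstruction in every graph.

**Theorem 2 (Every graph).** Let $H$ be any digraph on $V\setminus\{i\}$ with $w=w(H)\ge1$. Suppose the learner knows that $\mathcal G$ consists of $H$ and at most $d$ edges into $i$.

1. **Sufficiency:** A CI algorithm finds $\mathrm{pa}(i)$ with $O(n^2+nd^4\log n)$ interventions of size at most $d+1+w\log_2(2w)$.
2. **Necessity:** For $d\le k<w$, every unrestricted algorithm needs at least $\frac23\lfloor (w-1)/k\rfloor^{d}-1$ interventions of size at most $k$.

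For example, suppose that $d/\log n\to\infty$ and $d<w/2$. The smallest size that permits polynomially many interventions then lies between $\Omega(w)$ and $O(w\log w)$, whatever the graph $H$. If $H$ is a complete digraph, then $w=\tau_i=n-2$. So the gap of CADIM is of the right order on some inputs, although it is far too large on others.

Finally, we classify structural assumptions on feedback. A *butterfly minor* of a digraph is obtained by deleting nodes and edges and by contracting edges that are the only out-edge of their tail or the only in-edge of their head. A contraction thus merges a variable with its sole effect or its sole cause. For a class $\mathcal C$ of digraphs, a *$\mathcal C$-mixture* is a mixture in which every strong component of $\mathcal G$ belongs to $\mathcal C$. Edges between strong components are unrestricted.

**Theorem 3 (Dichotomy).** Let $\mathcal C$ be a class of digraphs closed under isomorphism and butterfly minors.

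1. **Tractability:** If $\mathrm{dtw}\le t$ on $\mathcal C$, then $n^{2t+O(1)}$ interventions with gap zero identify all true edges of every $\mathcal C$-mixture, whatever its in-degrees.
2. **Intractability:** Suppose $\mathrm{dtw}$ is unbounded on $\mathcal C$, and fix $k\ge d\ge2$. On $\mathcal C$-mixtures in which every node has at most $d$ parents, unrestricted algorithms need $\Omega(n^d)$ interventions of size at most $k$. CI algorithms need $\Omega(n^{\lfloor d/2\rfloor})$ even when $K=2$.

There is therefore no intermediate case. Suppose that $g(d)\,n^{c}$ interventions of size $f(d)$ suffice for $\mathcal C$-mixtures, for some functions $f,g$ and some constant $c$. Then polynomially many interventions of exactly optimal size suffice, and the single algorithm of the next section finds them.

## 4 Learning algorithm and its analysis

### 4.1 Discovery by confinement

The algorithm maintains a set $S$ of confirmed parents and a disjoint set $U$ of undecided nodes, with

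$$S\subseteq\mathrm{pa}(i)\subseteq S\cup U.\tag{3}$$

It also maintains lower bounds $b\le d_i$ and $w\le w_i$. Each parent not yet found leaves one place unused in an intervention of optimal size. The algorithm spends these places on confining a region $Q\subseteq U$ of small weight. If $Q$ contains few parents, they are found by enumeration. Otherwise $Q$ holds a larger share of the parents than of the weight, and its weight is increased.

**Algorithm 1 (input: node $i$, gap $s$).**

**Step 1: Initialization.** Find $\mathrm{an}(i)$ with single-node interventions. Set $U=\mathrm{an}(i)$, $S=\emptyset$, $b=w=0$ and $\mu\equiv1$. Run *rounds* consisting of Steps 2–4 until $U=\emptyset$, and then return $S$.

**Step 2: Confining a region.** Let $m=b-|S|$. Let $h\ge0$ be the least integer such that

$$t:=\lfloor m/2^h\rfloor\le e(w,s).\tag{4}$$

Set $Q=U$ and $Z=\emptyset$. Repeat the following $h$ times, stopping early if $|Q|=1$.

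- Find a set $Z'$ of at most $w$ nodes that confines within $Q$ a set $Q'$ with $|Q'|=1$ or $\mu(Q')\le\mu(Q)/2$. Set $Z\leftarrow Z\cup Z'$ and $Q\leftarrow Q'$.
- If there is no such $Z'$, increase $w$ by one and start a new round.

**Step 3: Searching the region.** A set $T\subseteq Q$ *passes* if, for every $z\in Q\setminus T$,

$$z\notin R_i\big((S\cup Z\cup T\cup\{z\})\setminus\{i\}\big).$$

Look for a smallest passing set among the sets of size at most $t$.

**Step 4: Updating.** Apply the first rule whose condition holds.

- (a) If a passing set $T$ was found, add $T$ to $S$ and remove $Q$ from $U$.
- (b) If $h=0$, start a new phase.
- (c) If $|Q|=1$, move $Q$ from $U$ to $S$.
- (d) Otherwise, multiply the weights in $Q$ by $1+1/m$. If this has now happened more than $6b^3\ln n$ times in the current phase, start a new phase.

Starting a new *phase* means increasing $b$ by one and resetting $\mu\equiv1$.

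To examine a candidate $Z'$ in Step 2, intervene on $Z'\cup\{z\}$ for each $z\in Q\setminus Z'$. The responses give a digraph on $Q\setminus Z'$ with an edge $z\to z'$ whenever a causal path from $z$ to $z'$ avoids $Z'$. The confined sets are the nonempty sets with no outgoing edge in this digraph. It is therefore enough to inspect its terminal strong components. Responses are stored, so none of these interventions is repeated.

### 4.2 Guarantees of the algorithm

The analysis rests on three lemmas.

**Lemma 3 (Local test).** If (3) holds, then $T\subseteq Q$ passes if and only if $\mathrm{pa}(i)\cap Q\subseteq T$.

**Lemma 4 (Size budget).** The choice (4) satisfies $hw+t\le m+s$. If $h\ge1$, then $2^h\le2m$.

**Lemma 5 (Reweighting).** In a phase with $b=d_i$, rule (d) is applied at most $6b^3\ln n$ times.

**Theorem 4 (Guarantees).** Algorithm 1 returns $\mathrm{pa}(i)$ after $O(n+d_i^4\log n)$ rounds. Its interventions have size at most $d_i+1+s$. Step 2 uses at most $n^{w_i+1}$ interventions in total, and Step 3 uses at most $n^{e(w_i,s)+1}$ per round.

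## 5 Conclusion

The cost of learning a mixture of DAGs with small interventions is controlled by how well its feedback can be confined. Bounded feedback width permits optimal-size interventions at polynomial cost, the resulting exponent is tight up to an additive constant, and no other minor-closed restriction on feedback is tractable.

The results are stated for exact distributions and do not address sample complexity. The lower bounds against unrestricted algorithms use a number of components that grows very rapidly with $n$. Those for two components apply only to CI algorithms. A dichotomy for classes closed only under subgraphs remains open.

## Appendix A. Auxiliary results

We use two published facts about directed treewidth.

**Havens [11].** Suppose each set $Z$ with $|Z|<w$ is assigned a strong component $C(Z)$ of $H-Z$, with $C(Z')\subseteq C(Z)$ whenever $Z\subseteq Z'$. Then $\mathrm{dtw}(H)\ge w-1$.

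**Directed grid theorem [21].** For every $g$, each digraph of sufficiently large directed treewidth contains the cylindrical grid with $g$ rows and $2g$ columns as a butterfly minor. In this grid, each row is a directed cycle through the columns in their cyclic order. Each column is a directed path through the rows, upward for odd columns and downward for even ones.

### A.1 Proof of Lemma 1

The copies of $j$ have no parents in the $I$-mixture DAG. A path without colliders that starts at such a copy is therefore directed away from it. It cannot enter $y$, so it stays in one component. Hence $j$ and $v$ are marginally $d$-connected exactly when $j\in R_v(I)$. The Markov property and Assumption 1 finish the proof. ∎

### A.2 Heavy components and proof of Lemma 2

**Lemma 6.** Let $w(H)=w\ge1$. There is a probability measure $\mu$, with support $U$, such that the following holds whenever $|Z|<w$. The graph $H-Z$ has a strong component $C(Z)$ with $\mu(C(Z))>1/2$, and every node of $U\setminus Z$ reaches $C(Z)$ in $H-Z$. Moreover, $C(Z')\subseteq C(Z)$ if $Z\subseteq Z'$ and $|Z'|<w$.

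*Proof.* Choose $U$ and $\mu$ such that no set of fewer than $w$ nodes confines a set satisfying (1). Let $|Z|<w$. Then $U\not\subseteq Z$, since otherwise $U\setminus\{u\}$ would be a small set confining $\{u\}$.

Take $u\in U\setminus Z$. Among the strong components of $H-Z$ that meet $U$ and are reachable from $u$, choose one, $C$, from which no other is reachable. Then $Z$ confines $C\cap U$, so $\mu(C)>1/2$. Only one component can have this weight, so $C$ does not depend on $u$. Finally, $C(Z')$ is strongly connected in $H-Z$ and meets $C(Z)$, so it lies in $C(Z)$. ∎

*Proof of Lemma 2.* (1) Let $B$ be the breaking set of size $\tau_i$. If $U\subseteq B$, then $U\setminus\{u\}$ confines $\{u\}$ for any $u\in U$. Otherwise, the ancestor relation is acyclic on $U\setminus B$, so some $u\in U\setminus B$ has no descendant in $U\setminus B$. Then $B$ confines $\{u\}$. The second inequality holds because causal paths are paths of $\mathcal G$.

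(2) The children of $u$ confine $\{u\}$. For the second bound, choose a strong component $C$ that meets $U$ and reaches no other such component. Every path from $U\cap C$ to $U$ stays in $C$. Now apply the definition of $w(C)$ to $U\cap C$.

(3) If $w(H)\ge1$, Lemma 6 supplies a haven.

(4) Let $u$ be the last node of $U$ in the reference order. Its descendants in $U$ lie among the $2\rho$ preceding nodes, and these confine $\{u\}$. ∎

### A.3 Mixtures that reveal only their responses

Fix $I$ and disjoint sets $A,B,C$ with union $D$. Call $a\in D$ *active* if $a\notin I$, or if $a\in R_v(I)$ for some $v\in D\setminus I$.

**Lemma 7.** If $A$ and $B$ are $d$-connected given $C$ in the $I$-mixture DAG, then both contain an active node. The converse holds when $\Delta=V$.

*Proof.* Use the moralization criterion [22] on the ancestral set of the copies of $D$. A copy of an inactive node has no parent and no child in this set, so it is isolated in the moral graph. If $\Delta=V$, every active node has a copy that is a child of $y$ or shares a child with $y$. Two active nodes are then connected through $y$. ∎

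Below, variables take values $\pm1$ and every $q_v$ is uniform. By Lemma 7 and the weak union property, faithfulness follows once we show the following. For all $I$, $D$ and distinct active $a,b\in D$, the $2\times2$ probability table of $(X_a,X_b)$ at $X_{D\setminus\{a,b\}}=\mathbf 1$ is nonsingular. A table $\alpha+\beta x_a+\gamma x_b+\delta x_ax_b$ is nonsingular exactly when $\alpha\delta\ne\beta\gamma$.

**Lemma 8 (Realization).** For every $n$ there is $\varepsilon>0$ such that every digraph $H$ on $[n]$ is the true-edge graph of a faithful mixture with positive mechanisms and

$$p_I(x)=2^{-n}\Big(1+\varepsilon\sum_{\{u,v\}\subseteq V\setminus I}x_ux_v+\varepsilon\sum_{v\notin I}\ \sum_{j\in R^H_v(I)}x_jx_v\Big)\quad\text{for all }I.\tag{5}$$

The first sum is over pairs of distinct nodes.

*Proof.* **Building block.** Take a nonempty set $W$, a DAG $F\subseteq H$ whose edges all end in $W$, and a sign $\sigma$. Use one component with graph $F$ for each $\xi\in\{\pm1\}^W$ with $\prod_v\xi_v=\sigma$, and weight these components equally. Nodes outside $W$ are uniform. A node $v\in W$ has mechanism

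$$\tfrac12\big(1+\tfrac12\xi_v\phi_v\big),\qquad \phi_v=x_v\prod_{u\in\mathrm{pa}_F(v)}x_u .$$

The product of the $\xi_v$ over any nonempty proper subset of $W$ averages to zero. Under $I$, the block therefore has distribution

$$2^{-n}\Big(1+\sigma2^{-|W|}\,\mathbb 1[W\cap I=\emptyset]\prod_{v\in W}\phi_v\Big).$$

**The terms of (5).** The term for a pair $\{u,v\}$ comes from $W=\{u,v\}$ with $F$ empty.

Next fix $j\ne v$. By inclusion–exclusion, the indicator that $H$ has an open path from $j$ to $v$ is a signed sum of indicators $\mathbb 1[W\cap I=\emptyset]$. Here each $W$ is the node set of a union of paths from $j$ to $v$, with $j$ removed. Multiplying by $\mathbb 1[j\in I]=1-\mathbb 1[j\notin I]$ shows that it suffices to produce

$$x_jx_v\,\mathbb 1[W\cap I=\emptyset]\qquad\text{and}\qquad x_jx_v\,\mathbb 1[(W\cup\{j\})\cap I=\emptyset].$$

Every node of $W$ reaches $v$ inside $W$. Hence $H$ contains a tree $F_0$ spanning $W$ and directed toward $v$. For this tree $\prod_{u\in W}\phi_u=x_v$, since every other variable occurs twice. For the first term, add to $F_0$ an edge of $H$ from $j$ into $W$. For the second, use $F_0$ with the set $W\cup\{j\}$.

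Give each block the weight $\varepsilon2^{|W|}$, where $W$ is its own node set. Put the remaining weight on the empty graph with uniform mechanisms. The number of blocks is bounded in terms of $n$, so a single $\varepsilon<n^{-2}$ works for all $H$. This proves (5). All components are subgraphs of $H$, and the one-edge paths supply every edge of $H$.

**Faithfulness.** The marginal of (5) on $D$ is proportional to $1+\varepsilon\sum_{\{u,v\}\subseteq D}c_{uv}x_ux_v$, with $c_{uv}\in\{0,1\}$. The table of $(X_a,X_b)$ is proportional to $\alpha+\varepsilon\beta x_a+\varepsilon\gamma x_b+\varepsilon c_{ab}x_ax_b$. Here $\alpha\ge1$, while $\beta$ and $\gamma$ count the nodes $v\in D\setminus\{a,b\}$ with $c_{av}=1$ and $c_{bv}=1$, respectively. The table is singular only if $\alpha c_{ab}=\varepsilon\beta\gamma$.

If $c_{ab}=1$, this is impossible because $\varepsilon<n^{-2}$. If $c_{ab}=0$, then one of the two nodes, say $a$, lies in $I$. Since $a$ is active, $c_{av}=1$ for some $v\in D\setminus I$ with $v\ne b$. If $b\notin I$, then also $c_{bv}=1$. If $b\in I$, then $\gamma\ge1$ because $b$ is active. In both cases $\beta\gamma>0$, so the table is nonsingular. ∎

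**Lemma 9 (Two components).** Any two DAGs on $V$ are the components of a faithful mixture with $\Delta=V$. In this mixture, the conditional independences of $p_I$ are determined by the responses to $I$.

*Proof.* Use equal weights. The determinant of each table is a polynomial in the conditional probabilities. It suffices to show that none of these finitely many polynomials is identically zero, since generic parameters then give both faithfulness and $\Delta=V$.

For each of $a,b$ that lies in $I$, choose an open causal path from it to another node of $D$, with no interior node in $D$. To *copy* along a path means that, in its component, each node equals its predecessor. All unspecified mechanisms are uniform. The tables below are given up to scaling.

- *Neither node is in $I$.* Set both to $+1$ in one component and to $-1$ in the other. The table is $1+x_ax_b$.
- *Only $a$ is in $I$.* Copy along its path. If the path ends at $b$, the table is $2+x_ax_b$. Otherwise, set $X_b=+1$ in the path's component and $X_b=-1$ in the other. The table is $2+x_a+x_ax_b$.
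- *Both are in $I$, and their paths meet in the same component.* Let $z$ be the first node of $a$'s path that lies on $b$'s path. Copy along both up to $z$, let $z$ be the product of its two predecessors, and copy along the rest of $b$'s path. The table is $2+x_ax_b$.
- *Both are in $I$, otherwise.* Copy along both paths. The table is $1+(1+x_a)(1+x_b)$ if they lie in the same component, and $2+x_a+x_b$ if not.

All these tables are nonsingular. The last assertion follows from Lemma 7. ∎

**Lemma 10 (Default responses).** Consider a random digraph, realized by Lemma 8. Suppose each intervention of size at most $k$ has a fixed *default* list of responses that occurs with probability at least $1-\delta$. Suppose also that each fixed set equals $\mathrm{pa}(i)$ with probability at most $\delta$. Then unrestricted algorithms need at least $2/(3\delta)-1$ interventions of size at most $k$. The same holds for CI algorithms and a random pair of DAGs realized by Lemma 9.

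*Proof.* In both settings the algorithm's observations are a fixed function of the responses. Fix its random choices and run it on the defaults. This gives at most $N$ fixed interventions and at most one fixed output. The actual run can succeed only if one of these interventions departs from its default or the fixed output is correct. This has probability at most $(N+1)\delta$. ∎

We repeatedly use the fact that a uniform $a$-subset of an $M$-set lies in a given set of size at most $k$ with probability at most $(k/M)^a$.

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Sufficiency follows from Theorem 4. Necessity uses two constructions.

**A hidden order.** Order $V$ uniformly at random. Let $\mathcal G_1$ join each node to the next $w$ nodes, as far as they exist. Let $\mathcal G_2$ be its reverse, and let $H$ be their union. Then $d_i\le2w$. For any $U$, the first node of $U$ is confined by its children in $\mathcal G_1$, so $w(H)\le w$.

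Suppose $I$ contains no $w$ consecutive nodes. From any $j\in I$, we can walk monotonically to any $v\notin I$ in steps of length at most $w$ while avoiding $I$. Thus the default $R_v(I)=I$ holds, both for the pair of DAGs and for $H$.

A fixed set of size at most $k$ contains $w$ consecutive nodes with probability at most $\delta=n(k/n)^w$. The set $\mathrm{pa}(i)$ always contains $w$ consecutive nodes and has size at most $k$, so any fixed set equals it with probability at most $\delta$. Lemma 10 gives (2). Taking $k=2w+1+s$ gives $\Omega(n^{w-1})$ for gap $s$.

**Two gates.** It remains to prove the bound $\Omega(n^{2a})$, where $a=w-s-1$. We may assume $a\ge1$.

Take two *gates* $\Gamma_1,\Gamma_2$ of $w$ nodes each and two *pools* $A_1,A_2$ of $M=\lfloor(n-2w-1)/2\rfloor$ nodes each. Every pool node points to every gate node. Every node of $\Gamma_c$ points to every node of $A_c$. The node $i$ is a sink with parents $P=P_1\cup P_2$, where the $P_c$ are independent uniform $a$-subsets of $A_c$. A leftover node is isolated.

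We first check that the width is at most $w$. By Lemma 2(2), it suffices to consider sets $U$ of gate and pool nodes. Call $\Gamma_c\cup A_c$ *side $c$*. If $U$ meets both sides, the gate of the heavier side confines the part of $U$ in the lighter side. If $U$ lies in side $c$ and contains a pool node, then $\Gamma_c$ confines that node. Otherwise $U\subseteq\Gamma_c$, and $U\setminus\{u\}$ confines $\{u\}$.

The size limit is $k=2a+1+s=a+w$, and we may assume $M>k$. Only the response at $i$ depends on $P$, so let $i\notin I$. We claim that all gate and pool nodes of $I$ belong to $R_i^H(I)$ unless $P\subseteq I$.

Suppose some side has both $\Gamma_c\not\subseteq I$ and $P_c\not\subseteq I$. Then every pool node has an open path to $i$ through $\Gamma_c$ and $P_c$, or a direct edge to $i$. Every gate node has a child in a pool outside $I$, so it has an open path to $i$ too.

If there is no such side and $P\not\subseteq I$, the size limit forces $I=\Gamma_c\cup P_{3-c}$ for some $c$. The nodes of $P_{3-c}$ then reach $i$ directly, and those of $\Gamma_c$ reach it through $P_c$. This proves the claim.

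Lemma 10 now applies with $\delta=(k/M)^{2a}$. ∎

### B.2 Proof of Theorem 2

**Proof of sufficiency.** Run Algorithm 1 with $w$ fixed at $w(H)$, and replace $e(w,s)$ by $0$ in (4). Compute the confining sets from $H$, without interventions. They also confine with respect to causal paths, because $i$ is a sink.

The proofs of correctness and of the bound on the number of rounds are unchanged. They use only $t=\lfloor m/2^h\rfloor$ and, for $h\ge1$, $2^h\le2m$. Now $t=0$, so each round uses at most $n$ interventions. For $h\ge1$,

$$hw\le w\log_2(2w)+w\log_2(m/w)\le w\log_2(2w)+m .$$

Each intervention therefore has size at most $|S|+hw+1\le d+1+w\log_2(2w)$.

**Proof of necessity.** Take $U$, $\mu$ and $C(\cdot)$ from Lemma 6, and let $\rho=\lfloor(w-1)/k\rfloor$. Start with $Z=\emptyset$. As long as some set $Y$ with $|Y|\le k$ satisfies

$$\mu(C(Z\cup Y))<2^{-1/\rho}\mu(C(Z)),$$

add $Y$ to $Z$. This cannot happen $\rho$ times, since we would then have $|Z|<w$ and $\mu(C(Z))<1/2$.

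Let $\nu$ be $\mu$ conditioned on the final $C(Z)$. Since $C(Z\cup Y)\subseteq C(Z)\cap C(Y)$,

$$\nu(C(Y))\ge2^{-1/\rho}\ge1-1/\rho\qquad\text{whenever }|Y|\le k.\tag{6}$$

Let the parent set $P$ of $i$ consist of $d$ independent samples from $\nu$. Only the response at $i$ depends on $P$. For $i\notin I$, define its default to be the set of $j\in I$ that lie in $U$ or have an open path to $U$. No other node can respond, because $P\subseteq U$.

Suppose $P$ contains a node $p\in C(I)$. A node $j\in I\cap U$ reaches $C(I\setminus\{j\})\supseteq C(I)$ while avoiding $I\setminus\{j\}$, so it has an open path to $p$. A node with an open path to some $u\in U\setminus I$ can continue from $u$ to $p$ in $H-I$. Hence the default holds.

By (6), $P$ misses $C(I)$ with probability at most $\rho^{-d}$. If $P$ equals a fixed set $Y$ of size at most $d\le k$, then $P$ misses $C(Y)$. This also has probability at most $\rho^{-d}$. Apply Lemma 10. ∎

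### B.3 Proof of Theorem 3

**Proof of tractability.** Lemma 2 gives $w_i\le t+1$ for every $i$. Apply Theorem 1 with $s=0$ to each node.

**Proof of intractability.** By the directed grid theorem, $\mathcal C$ contains arbitrarily large cylindrical grids. Surplus rows can be deleted. Surplus columns can be removed in adjacent pairs by deleting their vertical edges and contracting along the rows. So, with $q=k+1$, the class contains the grid with $qM$ rows and $4q+4$ columns for every $M$.

*Construction.* Divide the rows into $M$ *bands* of $q$ consecutive rows. Columns $1$ and $2q+3$ both point upward, and each meets each band in a path of $q$ nodes. For each such path, delete all edges entering it from outside, except the row edge into its bottom node. Then contract the path to one node, called a *hub*. Each contracted edge is the only in-edge of its head, so the resulting graph belongs to $\mathcal C$. Its in-degrees are at most $2$.

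Call the hubs of the two columns *$A$-hubs* and *$B$-hubs*. They are joined by two *strips* of $2q+1$ columns, one leading from $A$ to $B$ and the other from $B$ to $A$. A band is *clean* if it contains no node of $I$.

*Routing claim.* If $|I|\le k$, every hub has an open path through the following strip to the opposite hub of every clean band.

Indeed, the hub has edges into $q>k$ rows of the strip, and one of these rows avoids $I$ within the strip. The strip also has an upward column and a downward column that avoid $I$. Follow the row to the column of the required direction. Follow that column to the bottom row of the clean band, and follow this row to the hub.

*The hidden parents.* Add a sink $i$ whose parents are a uniform set of $\lceil d/2\rceil$ $A$-hubs and an independent uniform set of $\lfloor d/2\rfloor$ $B$-hubs. Take $M=\lfloor(n-1)/(q(4q+4))\rfloor$, which exceeds $k$ for large $n$, and pad with isolated nodes. The resulting graph $H$ has in-degree at most $d$, and its strong components belong to $\mathcal C$.

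Only the response at $i$ is random. Define its default to be the set of $j\in I$ that are hubs or have an open path to a hub. No other node can respond.

*Unrestricted algorithms.* Suppose some parent lies in a clean band. By the routing claim, used at most twice, every hub has an open path to that parent, so the default holds. At most $k$ bands are not clean. Lemma 10 with $\delta=(k/M)^d$ gives $\Omega(n^d)$.

*Two components.* Let $\mathcal G_1$ be $H$ without the edges from $A$-hubs into their strip. Let $\mathcal G_2$ be $H$ without the edges from $B$-hubs into theirs. Every cycle of $H$ passes through all columns, so both graphs are acyclic, and their union is $H$.

Suppose some $A$-parent and some $B$-parent lie in clean bands. By the routing claim, every $B$-hub reaches that $A$-parent by an open path in $\mathcal G_1$. So does every node of the preceding strip that has an open path to a $B$-hub. The symmetric statement holds in $\mathcal G_2$, so the default holds. Lemma 10 with $\delta=2(k/M)^{\lfloor d/2\rfloor}$ gives $\Omega(n^{\lfloor d/2\rfloor})$. ∎

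## Appendix C. Proofs for Section 4

Throughout, $P=\mathrm{pa}(i)$.

### C.1 Proof of Lemma 3

Suppose $Z$ confines $Q$ within $U$, and $Z'$ confines $Q'$ within $Q$. Then $Z\cup Z'$ is disjoint from $Q'$. A causal path from $Q'$ to $U\setminus Q'$ ends in $U\setminus Q$ or in $Q\setminus Q'$, so it meets $Z$ or $Z'$. By induction, the final set $Z$ of Step 2 confines the final $Q$ within $U$.

If $z\in(P\cap Q)\setminus T$, the edge $z\to i$ is an open path, so $T$ does not pass.

Conversely, suppose some $z\in Q\setminus T$ has an open causal path to $i$ under the intervention of Step 3. Let $p\in P$ be the node preceding $i$ on it, possibly $p=z$. The part of the path from $z$ to $p$ avoids $S\cup Z\cup T$. By (3), $p\in U$, and by confinement, $p\in Q$. Thus $p\in(P\cap Q)\setminus T$. ∎

### C.2 Proof of Lemma 4

If $h=0$, then $t=m$ and the claim is clear. Let $h\ge1$ and $e=e(w,s)$. Minimality of $h$ gives $m\ge2^{h-1}(e+1)$, and hence $2^h\le2m$. Moreover,

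$$m-t\ \ge\ m(1-2^{-h})\ \ge\ \frac e2+(2^{h-1}-1)e\ \ge\ (w-s)+(h-1)w .$$

The last step uses $e\ge2(w-s)$, $e\ge w$ and $2^{h-1}\ge h$. ∎

### C.3 Proof of Lemma 5

Since $b=d_i$, invariant (3) gives $m=|P\cap U|$ throughout the phase. Consider

$$\Phi=\sum_{p\in P\cap U}\ln\frac{\mu(p)}{\mu(U)} .$$

We always have $\Phi\le0$, and at the start of the phase $\Phi\ge-b\ln n$. Removing nodes from $U$ cannot decrease $\Phi$.

When rule (d) is applied, $h\ge1$ and $|Q|>1$. All $h$ halvings therefore took place, and $\mu(Q)\le2^{-h}\mu(U)$. By Lemma 3,

$$|P\cap Q|\ge t+1\ge(m+1)2^{-h}.$$

The update increases $\Phi$ by at least

$$\frac{m+1}{2^h}\ln\Big(1+\frac1m\Big)-m\ln\Big(1+\frac{1}{2^hm}\Big)\ \ge\ \frac1{2^h}\Big(\frac{2(m+1)}{2m+1}-1\Big)\ \ge\ \frac1{2m(2m+1)}\ \ge\ \frac1{6b^2}.$$

Here we used $2x/(2+x)\le\ln(1+x)\le x$ for $x\ge0$, together with $2^h\le2m$ and $1\le m\le b$. The bound follows. ∎

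### C.4 Proof of Theorem 4

**Correctness.** Invariant (3) holds initially by Lemma 1. By Lemma 3, the smallest passing set is $P\cap Q$, so rule (a) preserves (3). In rule (c), the empty set did not pass, so the only node of $Q$ is a parent. Hence $S=P$ once $U=\emptyset$.

Rule (a) adds at most $t\le m$ nodes to $S$. Rule (c) is used only when $h\ge1$, and hence $m\ge1$. Thus $|S|\le b$ throughout.

**The estimates never overshoot.** If $w=w_i$, Definition 3 guarantees that Step 2 succeeds. Hence $w\le w_i$ throughout.

If $b=d_i$ and $h=0$, then $Q=U$, and the set $P\cap U$ of size $m=t$ passes. So rule (b) is not used when $b=d_i$. By Lemma 5, rule (d) does not end that phase either. Hence $b\le d_i$ throughout.

**Size.** By Lemma 4, the interventions of Step 3 have size at most

$$|S|+hw+t+1\le b+s+1\le d_i+s+1 .$$

Step 2 intervenes only when $h\ge1$, and then on at most $w+1\le m+s+1$ nodes.

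**Number.** At most $n$ rounds remove nodes from $U$, and at most $w_i\le n$ rounds increase $w$. The phase with parameter $b$ has at most $6b^3\ln n+2$ further rounds. Summing over $b\le d_i$ gives $O(n+d_i^4\log n)$ rounds.

Step 2 uses only nonempty sets of size at most $w_i+1$, and there are at most $n^{w_i+1}$ of them. In each round, Step 3 considers at most $n^t$ sets $T$ and at most $n$ nodes $z$, where $t\le e(w_i,s)$. ∎
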